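# Safety Implies Circumnavigation: Controllability of the Viability Kernel of a Unicycle Team up to a Lane of Constant Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that can neither stop nor turn sharply may be able to avoid collisions forever and still be unable to reach their formation. This paper shows that, for $N$ identical planar unicycles around a stationary target, a lane of fixed width along the geofence removes every such trap. The width is 25 safety distances plus 12 turning radii at top speed, and the formation is assumed to lie clear of the lane. If the team can stay safe without entering the lane, for a time polynomial in $N$ and the geofence radius, then it can use the lane to reach the formation exactly and in finite time. No initial spacing beyond the safety distance and no slack in any constraint is required. Conversely, the ability to stay safe inside the geofence is necessary, and no width below the safety distance or the minimum turning radius works in general. The lane can be traded for a margin, in the distance and minimum-speed constraints, that is inversely proportional to the geofence radius. The proof converts any safe motion into a convergent one by letting outermost robots escape, one at a time, along nearly mirrored paths. Given any positive extra clearance, the plan can be executed with exact range-only sensing and ring communication. These are planning guarantees in a noise-free model, not a reactive feedback law.

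## I. Introduction

### A. Motivation and Background

A team that circumnavigates a target has two obligations. It must always keep away from the target, the geofence and itself, and it must eventually settle into its formation. For vehicles with a positive minimum speed and a bounded turn-rate, the first obligation already rules out many collision-free initial states. It is natural to ask how many more the second rules out.

Singh, Singh, Tiwari, Briñón-Arranz and Fujisawa [1] pose this task for heterogeneous orbits and range-only sensing, and address it with a higher-order control barrier function (CBF) filter. They prove safety assuming that the filter remains feasible [1, Assumption 5]. They prove radial convergence assuming further that the constraints eventually stay inactive [1, Theorem 4(iii)]. Convergence of the formation is shown locally, on a reduced manifold.

Behind these hypotheses lies a question that does not depend on the controller: *if the team can stay safe, can it also reach the formation?* The difficulty is that a safe motion may be a tightly interlocked pattern, with saturated inputs and robots repeatedly passing at exactly the safety distance. Changing one trajectory slightly may then cause a collision much later. We show that any such pattern can be taken apart, provided there is a little room around it.

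### B. Related Work

Circumnavigation laws are known for range-only sensing [2], [3] and for ring-coupled unicycles [4]. Their analysis concerns convergence under a particular law.

For vehicles that cannot stop, safety is usually certified through a prescribed manoeuvre or a reachability computation [5]. The roundabout policy of Pallottino *et al.* [6] is safe when the vehicles start with disjoint reserved discs. Its liveness for general teams is conjectured there under a sparsity condition and tested statistically. Squires *et al.* [7] obtain barrier functions for any number of fixed-wing aircraft from a shared evasive manoeuvre, with no guarantee of arrival. Safety filters can block progress even for two aircraft [8]. Recent work plans fleet manoeuvres from a family of Dubins paths [9], or enforces liveness through given backup controllers [10]. These results concern the states covered by a chosen policy, path family or backup.

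Structural results are available in simpler settings. Ahn *et al.* [11] characterize the region reachable by one vehicle of bounded curvature in a convex polygon. Holonomic discs can be routed one at a time if there is free space around every start and goal [12]. We know of no earlier result that connects arbitrary viable states of a team of nonstop vehicles to a goal.

Several of our ingredients are borrowed. Loitering on circles and turning in unison appear in [6] and [7], and the detours around parked robots follow [12]. Reflection in a supporting line is the operation in the Erdős–Nagy theorem on polygons [13]. That flattening a curve lengthens its chords is the principle of Schur's comparison theorem [14]. The new step combines the last two ideas into an escape manoeuvre that is safe with zero margin.

### C. Main Contributions

- **The viability kernel is controllable.** Every state that can stay safe within radius $R$ for a polynomial time can be steered to every state with a safe past within radius $R$. The geofence must leave a surrounding lane with room for the team (Theorem 1). Constant-speed Dubins vehicles are included.

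- **Safe circumnavigation is characterized up to a constant lane.** Let $\mathcal V$ denote the viability kernel and $\mathcal W$ the set of states that can safely reach the formation. If the formation lies within radius $r_{\max}-w$, then
$$\mathcal V(r_{\max}-w)\subseteq\mathcal W(r_{\max})\subseteq\mathcal V(r_{\max}),$$
where $w$ depends neither on $N$ nor on $r_{\max}$ (Theorem 2). For a bounded ratio of top to minimum speed, $w$ is optimal up to a constant factor (Theorem 4).

- **The sensing model of [1] suffices.** With exact measurements and a common clock, range-only sensing and ring communication cost an arbitrarily small clearance (Theorem 3).

## II. Preliminaries

### A. Notation

The plane is identified with $\mathbb C$, with imaginary unit $\iota$ and real inner product $\langle\cdot,\cdot\rangle$. The target is at $0$. The letter $C$ denotes positive constants that depend only on the vehicle limits, the safety distance and $r_{\min}$. They never depend on $N$, $R$ or $r_{\max}$.

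### B. Viability

The *viability kernel* of a constraint set consists of the states from which some admissible input keeps the system in that set forever [15]. It contains the invariant set certified by any valid CBF. A statement about the kernel therefore applies to every safety filter at once.

## III. System Model and Problem Formulation

### A. Unicycle Kinematics

As in [1], there are $N\ge2$ robots with
$$\dot p_i=u_ie^{\iota\varphi_i},\qquad\dot\varphi_i=\omega_i,\qquad\dot u_i=a_i. \tag{1}$$
A trajectory is *admissible* if its inputs are measurable and
$$|\omega_i|\le\omega_{\max},\qquad a_{\min}\le a_i\le a_{\max},\qquad u_{\min}\le u_i\le u_{\max},$$
where $a_{\min}<0<a_{\max}$ and $0<u_{\min}\le u_{\max}$. A *motion* is an $N$-tuple of admissible trajectories. A *state* lists all positions, headings and speeds. Put
$$\rho=u_{\min}/\omega_{\max},\qquad\bar\rho=u_{\max}/\omega_{\max}.$$
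Every admissible path has curvature at most $1/\rho$.

### B. Obstacle and Inter-Agent Safety

Write $r_i=|p_i|$ for the range, $\delta>0$ for the safety distance and $r_{\min}>0$ for the target radius. A motion is *$R$-safe* if, at all times,
$$r_{\min}\le r_i\le R,\qquad|p_i-p_j|\ge\delta\quad(i\ne j). \tag{2}$$
Let $\mathcal V_T(R)$ be the set of initial states of $R$-safe motions on $[0,T]$. The viability kernel is $\mathcal V(R)=\mathcal V_\infty(R)$. Let $\mathcal V^-(R)$ be the set of final states of $R$-safe motions on $(-\infty,0]$.

Given the geofence radius $r_{\max}$, a motion has *margin* $\epsilon>0$ if, at all times,
$$r_{\min}+\epsilon\le r_i\le r_{\max}-\epsilon,\qquad|p_i-p_j|\ge\delta+\epsilon,\qquad u_i\ge u_{\min}+\epsilon\omega_{\max}. \tag{3}$$
Its inputs may still be saturated. We abbreviate $m=\min(\delta,r_{\min})$ and $M=\max(\delta,r_{\min})$.

### C. Formation Geometry

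Given radii $r_{\min}<d_1\le\dots\le d_N$ and a rate $\omega_0>0$, the formation is
$$p_i^\star(t)=d_ie^{\iota(\omega_0t+2\pi i/N)}. \tag{4}$$

**Assumption 1.** The formation (4) is a $d_N$-safe motion.

### D. Sensing and Communication

Robot $i$ measures $r_i$, $u_i$ and $\varphi_i$ exactly, with headings referred to a common direction. It receives the speeds, headings and applied inputs of its two ring neighbours. It knows $d_i$ and the parameters common to the team, and the robots share a clock. Only Theorem 3 uses this model. The other results concern the existence of motions.

### E. Problem Statement

**Problem 1.** Determine the set $\mathcal W(r_{\max})$ of initial states from which some motion achieves:

- (P1) *Formation:* it reaches a state of (4) in finite time and follows (4) thereafter.
- (P2) *Confinement:* $r_{\min}\le r_i\le r_{\max}$ at all times.
- (P3) *Separation:* $|p_i-p_j|\ge\delta$ at all times.

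Objective (P1) implies the asymptotic objective of [1].

## IV. Control Design

Fix $R\ge r_{\min}$ and a geofence radius with
$$r_{\max}\ge\sqrt{R^2+5N\delta^2}+4\delta+12\bar\rho. \tag{5}$$
The design takes any $R$-safe motion as its *reference*. In each of $N$ rounds, one robot leaves the reference and parks outside radius $R$. The robots still inside follow the reference unchanged, so they remain safe from one another.

### A. Loiters and Parking Sites

Let $\omega_1=\omega_{\max}/2$. A *loiter* is the trajectory
$$L_{c,\phi}(t)=c+2\rho\,e^{\iota(\omega_1t+\phi)},$$
which has speed $u_{\min}$. Two loiters with equal phase $\phi$ stay exactly as far apart as their centres.

**Lemma 1 (Loiters).**

(a) A robot that turns at rate $\omega_1$ while braking to $u_{\min}$ is on a loiter after time $C$. It stays forever within $4\bar\rho$ of its starting point.

(b) Let $\Gamma$ be a path of length $\ell$ in the parameters $(c,\phi)$. A robot on the first loiter of $\Gamma$ can reach the last in time $C(1+\ell)$. At each time $t$, it is within $\delta/10$ of $L_{c,\phi}(t)$ for some $(c,\phi)\in\Gamma$.

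The same holds for clockwise loiters.

*Proof.* (a) The speed is nonincreasing, so integration by parts gives
$$\Big|\int_0^tue^{\iota\varphi}\Big|\le\frac{u(0)+u(t)+\int_0^t|\dot u|}{\omega_1}=\frac{2u(0)}{\omega_1}\le4\bar\rho.$$

(b) Over one period $[0,P]$, with $P=2\pi/\omega_1$, keep the speed and add
$$\alpha_0t+\alpha_1\sin\omega_1t+\alpha_2(1-\cos\omega_1t)$$
to the heading. For small $\alpha$, this is admissible and moves the robot by less than $\delta/10$.

The final heading changes by $\alpha_0P$. At $\alpha=0$, the derivatives of the final position in $\alpha_1$ and $\alpha_2$ are $-Pv_0/2$ and $-\iota Pv_0/2$, where $v_0$ is the initial velocity. The map from $\alpha$ to the final position and heading is therefore a local diffeomorphism.

Hence every sufficiently small change of $(c,\phi)$ can be made in one period. By invariance under rigid motions, the allowed size is uniform. Cut $\Gamma$ into steps of that size. ∎

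Define
$$R_1=R+1.1\delta+4\bar\rho,\qquad R_2=R+2.2\delta+10\bar\rho,\qquad R_3=\sqrt{R_2^2+5N\delta^2}.$$
Take a maximal set of points at mutual distance at least $2.2\delta$ in the annulus $R_2\le|z|\le R_3$. Discs of radius $2.2\delta$ about these points cover the annulus, whose area is $5\pi N\delta^2$. Since $2.2^2<5$, there are at least $N$ points. Choose $N$ of them as *sites* $c_1,\dots,c_N$. Robot $i$ is *parked* when it follows $L_{c_i,0}$.

### B. Selecting the Escaping Robot

The escape uses the constants
$$S=2R+2M\Big(1+\frac{2R}{\rho}\Big),\qquad B=\pi\Big(1+\frac S\rho\Big),\qquad b=\frac{m}{16R},$$
$$\kappa=\min\Big\{\frac{\rho^2b^4}{6400MRB^2},\ \frac{\min(\rho,m)}{23RB}\Big\},\qquad\nu=R\kappa^2B^2,$$
$$W=\frac1{\omega_{\max}}+\frac{S+2R_1}{u_{\min}}.$$
Since $m\le R$, they satisfy
$$\kappa B\le\frac1{23},\qquad\nu\le\frac{\min(\rho,m)^2}{512R},\qquad32M\nu\le\frac{\kappa\rho^2b^4}{200}. \tag{6}$$
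Moreover $W\le CR$ and $1/\nu\le CR^{11}$. Consequently
$$T_1\triangleq2W(1+R/\nu)\le CR^{13}.$$

**Lemma 2 (An Almost Outermost Robot).** Consider a nonempty set of reference trajectories on an interval of length $T_1$. There are a subinterval $[t_1-W,t_1+W]$ and a radius $\Lambda\le R$ with the following properties. All these trajectories lie in $\mathcal D=\{|z|\le\Lambda\}$ throughout the subinterval, and one of them has range at least $\Lambda-\nu$ at time $t_1$.

*Proof.* Let $f(t)$ be the largest range in the set. Start at the midpoint of the interval. Whenever a time within distance $W$ has a value of $f$ larger by more than $\nu$, move there. Since $0<f\le R$, the process stops at some $t_1$ after fewer than $R/\nu$ moves, and all the windows involved lie in the interval. Let $\Lambda$ be the maximum of $f$ on $[t_1-W,t_1+W]$. ∎

### C. The Escape Frame

Let $p$ be the trajectory selected by Lemma 2, and put $e=p(t_1)/|p(t_1)|$.

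**Lemma 3 (Escape Frame).** There is a time $t_0$, with $|t_0-t_1|\le1/\omega_{\max}$, at which the heading of $p$ is orthogonal to $e$ and the following holds. Take coordinates with origin $p(t_0)$, first axis along that heading and second axis along $e$. Write $\|\cdot\|$ for the distance from this origin, $p=(x,y)$, and $Y(t)=\int_{t_0}^t|\dot y|$. Then
$$z_y\le2\nu-\frac{\|z\|^2}{4R}\qquad\text{for all }z=(z_x,z_y)\in\mathcal D, \tag{7}$$
$$\tfrac12Y\le Y-y\le2Y\qquad\text{on }[t_0,t_1+W]. \tag{8}$$

*Proof.* Every $z\in\mathcal D$ satisfies
$$|z-\Lambda e|^2\le2\Lambda\big(\Lambda-\langle z,e\rangle\big). \tag{9}$$
Thus the cap $\{z\in\mathcal D:\langle z,e\rangle\ge\Lambda-\nu\}$, which contains $p(t_1)$, has diameter at most $2\sqrt{2R\nu}\le\rho/8$.

Let $I$ be the time interval covering arclength $\rho$ on each side of $t_1$. By the curvature bound, the positions at both ends of $I$ are at distance at least $\rho\sin1>3\rho/4$ from $p(t_1)$. They are therefore outside the cap. So $\langle p,e\rangle$ attains its maximum over $I$ at an interior time $t_0$. At that time the robot is in the cap and its heading is orthogonal to $e$.

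Applying (9) to $z$ and to $p(t_0)$ gives
$$\|z\|^2\le2|z-\Lambda e|^2+2|p(t_0)-\Lambda e|^2\le4\Lambda(\nu-z_y)+4\Lambda\nu,$$
which implies (7).

The upper bound in (8) follows from $|y|\le Y$. For the lower bound, note that $y\le0$ on $I$. At the right end of $I$ we have $\|p\|>\rho/2$, so (7) and (6) give
$$Y\ge-y\ge\frac{\rho^2}{16R}-2\nu\ge4\nu.$$
From then on, $y\le2\nu\le Y/2$. ∎

### D. The Escape Law

Let $\varphi$ be the reference heading in this frame, with $\varphi(t_0)=0$. Fold it into $[0,\pi]$ by setting $\psi=\operatorname{dist}(\varphi,2\pi\mathbb Z)$. From time $t_0$, the escaping robot $\hat p$ keeps the reference speed and uses the heading
$$\hat\varphi=(1-\kappa)\,\psi \tag{10}$$
until $Y=2M$. It then flies straight at constant speed. The escape ends as soon as its range equals $R_1$.

Folding preserves Lipschitz constants. The law is therefore admissible, and it starts from the reference state.

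With $\kappa=0$, the law would mirror every inward piece of the reference outward. That is safe against robots below the mirror line. However, (7) allows a robot near $p(t_0)$ to be slightly above this line. The factor $1-\kappa$ lengthens the chord from $p(t_0)$ enough to clear such a robot, and the curvature of $\mathcal D$ protects against all the others.

## V. Safety and Convergence Analysis

We first prove that the escape is safe, and then park the whole team. Time reversal turns parking into controllability. Finally, we show how a margin can replace the lane.

### A. Safety of the Escape

**Lemma 4 (Escape Without Margin).** The escape ends by time $t_1+W$. At every time during it, each $z\in\mathcal D$ with $|p-z|\ge m$ satisfies
$$|\hat p-z|\ge\min\big(|p-z|,\,M\big). \tag{11}$$

*Proof.* Work in the escape frame and use the arclength $s$ from $t_0$, which is the same for $p$ and $\hat p$. Since $\cos\psi=\cos\varphi$ and $\sin\psi=|\sin\varphi|$, the purely folded path is
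$$\tilde p(s)=\int_0^se^{\iota\psi}=(x,Y).$$

*Step 1: duration.* We have $(x\cos\varphi)'=\cos^2\varphi-x\varphi'\sin\varphi$, with $|x|\le2R$ and $|\varphi'|\le1/\rho$. Therefore
$$s=\int_0^s\cos^2\varphi+\int_0^s\sin^2\varphi\le2R+\Big(\frac{2R}\rho+1\Big)Y(s).$$
So $Y$ reaches $2M$ at some $s_*\le S$. If the escape has not already ended, the straight flight reaches range $R_1$ within a further length $2R_1$. This proves the time bound.

*Step 2: distance from the folded path.* For $s\le s_*$, we claim that $\int_0^s\psi\le BY(s)$. If $\psi\le\pi/2$ on $[0,s]$, this follows from $\psi\le\frac\pi2\sin\psi$. Otherwise $\psi$ has risen from $0$ to $\pi/2$ at rate at most $1/\rho$. Then $Y\ge\rho$, and $\int_0^s\psi\le\pi S\le BY$. Hence
$$\|\hat p-\tilde p\|\le\kappa BY. \tag{12}$$

*Step 3: gain in chord length.* Write $\Delta=|\psi(s')-\psi(s'')|\in[0,\pi]$. Then
$$G\triangleq\|\hat p\|^2-\|\tilde p\|^2=\int_0^s\!\!\int_0^s\big[\cos((1-\kappa)\Delta)-\cos\Delta\big]\,ds'\,ds''.$$
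The integrand is nonnegative, so $G\ge0$. It equals $2\sin((1-\kappa/2)\Delta)\sin(\kappa\Delta/2)$, which is at least $2\kappa\Delta^2/\pi^2$ when $\Delta\le\pi/2$.

Suppose that $\psi$ has reached $b$ on $[0,s]$. The sets $\{\psi\le b/3\}$ and $\{2b/3\le\psi\le b\}$ then each have measure at least $\rho b/3$. By (6),
$$G\ge2\Big(\frac{\rho b}3\Big)^2\frac{2\kappa}{\pi^2}\Big(\frac b3\Big)^2\ge\frac{\kappa\rho^2b^4}{200}\ge32M\nu. \tag{13}$$

*Step 4: comparison for $s\le s_*$.* Expanding the squares gives
$$\|\hat p-z\|^2-\|p-z\|^2=G+(Y^2-y^2)-2z_y(Y-y)-2\langle z,\hat p-\tilde p\rangle.$$
The second term is nonnegative. By (7) and (8), the third is at least
$$Y\Big(\frac{\|z\|^2}{4R}-8\nu\Big).$$
By (12), Young's inequality and $\nu=R\kappa^2B^2$, the fourth is at least
$$-2\kappa BY\|z\|\ge-Y\Big(\frac{\|z\|^2}{8R}+8\nu\Big).$$
Thus
$$\|\hat p-z\|^2-\|p-z\|^2\ge G+Y\Big(\frac{\|z\|^2}{8R}-16\nu\Big). \tag{14}$$

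If $\|z\|\ge m/2$, the bracket in (14) is nonnegative by (6).

If $\|z\|<m/2$, then $|p-z|\ge m$ forces $\|p\|>m/2$. Applying (7) to $p$ gives
$$-y\ge\frac{\|p\|^2}{4R}-2\nu\ge\frac{\|p\|^2}{8R}>b\|p\|.$$
Had $\psi$ stayed below $b$, the point $p$ would lie in the cone $|y|\le\|p\|\sin b$. So $\psi$ has reached $b$, and (13) gives $G\ge32M\nu\ge16\nu Y$.

In both cases, the right side of (14) is nonnegative.

*Step 5: straight flight.* At $s_*$, (12) shows that the second coordinate of $\hat p$ is at least $2M(1-\kappa B)\ge3M/2$. It never decreases afterwards, because $\hat\varphi\in[0,\pi]$. Every $z\in\mathcal D$ has $z_y\le2\nu\le M/2$. Hence $|\hat p-z|\ge M$. ∎

### B. Controllability of the Viability Kernel

**Theorem 1 (Controllability).** Let $R\ge r_{\min}$ and let $r_{\max}$ satisfy (5). There is $T_0=CNR^{13}$ such that every state in $\mathcal V_{T_0}(R)$ can be steered to every state in $\mathcal V^-(R)$ by an $r_{\max}$-safe motion of duration at most $3T_0$.

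*Proof.* Take an $R$-safe reference from the initial state. Suppose that, at the start of a round, every robot is either parked or on its reference.

Parked robots are at least $2.2\delta$ apart, and their ranges are at least
$$R_2-2\rho\ge R+2.2\delta+8\bar\rho. \tag{15}$$
They are thus safe from one another and from the robots on the reference.

*Escape.* Apply Lemma 2 to the unparked robots on the next interval of length $T_1$. Let the selected robot, say $i$, escape.

In (11), take $z$ to be the current position of another unparked robot, and then the target. Robot $i$ stays at least $\delta$ from the former and at least $r_{\min}$ from the latter. Its range is at most $R_1$, so by (15) it also avoids the parked robots.

*Entering a loiter.* At range $R_1$, the robot enters a loiter by Lemma 1(a). It then adjusts its phase to $0$ by Lemma 1(b), keeping the centre fixed. Throughout, its range lies in
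$$[R+\delta,\ R+1.2\delta+8\bar\rho],$$
so it stays at least $\delta$ from both groups. The centre of its loiter has range $\varrho$ with
$$R+1.1\delta+2\rho\le\varrho\le R_2-1.1\delta.$$

*Moving to the site.* Move the centre along the circle of radius $\varrho$ to the polar angle of $c_i$, and then radially to $c_i$. Where this path crosses the open disc of radius $1.1\delta$ about another site, replace the chord by the shorter boundary arc. These discs are disjoint. The resulting path therefore stays at least $1.1\delta$ from all other sites, and its ranges lie in $[\varrho,R_3+1.1\delta]$.

Follow this path with phase $0$, using Lemma 1(b). Since the phases agree, robot $i$ stays at least $1.1\delta-0.1\delta=\delta$ from every parked robot. Its range is at least $R+\delta$, and at most
$$R_3+1.2\delta+2\rho\le\sqrt{R^2+5N\delta^2}+3.4\delta+12\bar\rho\le r_{\max}.$$

*Duration.* Comparing areas gives $N\delta^2\le(2R+\delta)^2$, so $R_3\le CR$. Each round therefore lasts at most $T_1+CR$. All robots are parked by a time $T_0=CNR^{13}$, and the reference is not needed after that time.

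*Time reversal.* Reversing time turns a motion into a motion with acceleration limits $[-a_{\max},-a_{\min}]$. Apply the construction to the reversed past of the final state, with the same sites and clockwise loiters. Reversing again gives an $r_{\max}$-safe motion from a state of the parked team to the final state. The parked motion is periodic, so the two halves can be joined by waiting at most one period. Enlarging $C$ gives the stated duration. ∎

### C. Trading the Lane for a Margin

Let
$$\underline a=\min(a_{\max},-a_{\min}),\qquad K=12\bar\rho+2M+u_{\max}^2/\underline a.$$

**Lemma 5 (Rescaling).**

(a) Suppose that a state starts a motion with margin $\epsilon$ on $[0,T+Cr_{\max}]$, where $T\le\infty$. Then it can be steered $r_{\max}$-safely, in time $Cr_{\max}$, into $\mathcal V_T\big((1-\epsilon/K)r_{\max}\big)$.

(b) Suppose that a state starts a motion on $[0,\infty)$ with positive margin for $r_{\max}=\infty$. Then it lies in $\mathcal V(R)$ for some finite $R$.

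*Proof.* Put $\sigma=\epsilon/K$, $\mu=1-\sigma$ and $t_a=u_{\max}/\underline a$. By (3), $\epsilon\le\bar\rho$, so $\sigma\le1/12$.

We first slow the motion down. Let $q_i$ start at $p_i(0)$, with heading $\varphi_i(\mu t)$ and speed
$$v_i(t)=\mu u_i(\mu t)+\sigma u_i(0)\max(1-t/t_a,\,0).$$
It has the same initial state as $p_i$. Its acceleration lies in
$$[\mu^2a_{\min}-\sigma\underline a,\ \mu^2a_{\max}]\subseteq[a_{\min},a_{\max}].$$
Also $v_i\le u_{\max}$ and
$$\mu v_i\ge\mu^2(1+12\sigma)u_{\min}\ge(1+\sigma)u_{\min}.$$
So $q_i$ is admissible.

Since $|q_i(t)-p_i(\mu t)|\le\sigma u_{\max}t_a/2$, the margin gives
$$|q_i-q_j|\ge\delta+2\sigma M,\qquad r_{\min}+2\sigma M\le|q_i|\le r_{\max}.$$
Hence the positions $\lambda q_i$ satisfy the lower bounds in (2) for every $\lambda\ge\mu$.

For $t\ge t_a$ and constant $\lambda\in[\mu,1]$, the trajectory $\lambda q_i$ has speed in $[(1+\sigma)u_{\min},(1-\sigma)u_{\max}]$. Its inputs are within $1-\sigma$ times their limits. Away from zero velocity, the speed and the inputs are smooth functions of the velocity and acceleration vectors. Perturbing these two vectors by at most $\sigma/C$ therefore preserves admissibility.

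Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

(a) Follow $\lambda(t)q_i(t)$, where $\lambda(t)=1-\sigma\chi((t-t_a)/t_b)$. The perturbations are $\dot\lambda q_i$ and $2\dot\lambda\dot q_i+\ddot\lambda q_i$. They are small enough when $t_b=Cr_{\max}$ with $C$ large. After time $t_a+t_b$, all ranges are at most $\mu r_{\max}$.

(b) For $\eta>0$, let
$$\gamma(s)=\frac{\eta\,\chi(s-t_a)}{1+s},\qquad\lambda(s)=\exp\int_0^s\gamma.$$
Follow $\lambda(s)q_i(s)$, with real time given by $dt/ds=\lambda(s)$. The velocity and acceleration vectors are
$$q_i'+\gamma q_i,\qquad\big(q_i''+\gamma q_i'+\gamma'q_i\big)/\lambda.$$
The pair $(q_i',q_i''/\lambda)$ has the slack described above, because $\lambda\ge1$. Since $|q_i(s)|$ grows at most linearly, the remaining terms are uniformly $O(\eta)$. The motion is thus admissible for small $\eta$.

Now $\lambda\to\infty$. Once $\lambda m\ge M+8\bar\rho$, let every robot enter a loiter. By Lemma 1(a), the resulting motion is bounded and safe forever. ∎

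**Corollary 1 (Positive Density).** Suppose that
$$\frac{\epsilon}{K}\ge\frac{5N\delta^2}{r_{\max}^2}+\frac{4\delta+12\bar\rho}{r_{\max}}.$$
Then every state with an infinite future of margin $\epsilon$ can be steered $r_{\max}$-safely to every state with an infinite past of margin $\epsilon$.

*Proof.* Apply Lemma 5(a) forward and backward in time. With $R=(1-\epsilon/K)r_{\max}\ge r_{\max}/2$, we have
$$\sqrt{R^2+5N\delta^2}\le R+5N\delta^2/r_{\max}.$$
So (5) holds and Theorem 1 applies. ∎

For fixed $\epsilon$, a geofence radius of order $\sqrt N$ thus suffices. This is the order needed merely to contain the team.

### D. Main Result

**Theorem 2 (Safety Implies Circumnavigation).** Let Assumption 1 hold, and put
$$w=25\delta+12\bar\rho.$$
Suppose that $d_N\le r_{\max}-w$. There is $T=CNr_{\max}^{13}$ such that:

(i) $\mathcal V(r_{\max}-w)\subseteq\mathcal V_T(r_{\max}-w)\subseteq\mathcal W(r_{\max})\subseteq\mathcal V(r_{\max})$.

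(ii) $\mathcal W(r_{\max})$ also contains every state that starts a motion with margin $Kw/r_{\max}$ on $[0,T]$.

From the states in $\mathcal V_T(r_{\max}-w)$ and those in (ii), the formation is reached by time $3T$. Finally:

(iii) Every state that can keep a positive margin forever in the absence of a geofence lies in $\mathcal W(r_{\max})$ for all sufficiently large $r_{\max}$.

*Proof.* The first and last inclusions in (i) follow from the definitions.

For the middle one, sum the separations of consecutive robots in (4):
$$(N-1)\delta\le\sum_{i<N}|p^\star_{i+1}-p^\star_i|\le d_N-d_1+(N-1)\frac{2\pi d_N}N.$$
Hence $N\delta\le(2+2\pi)d_N$. With $R=r_{\max}-w\ge d_N$, this gives
$$\sqrt{R^2+5N\delta^2}\le R+\frac{5N\delta^2}{2R}\le R+21\delta,$$
so (5) holds. The states of (4) belong to $\mathcal V^-(R)$, and Theorem 1 applies.

For (ii), Lemma 5(a) with $\epsilon=Kw/r_{\max}$ steers the state into $\mathcal V_{T_0}(r_{\max}-w)$. It suffices to take $T\ge T_0+Cr_{\max}$.

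Item (iii) follows from Lemma 5(b) and (i). ∎

*Remark 1 (Safety Filters as References).* Any filter that keeps the team safe inside radius $r_{\max}-w$ supplies a reference, even if its constraints stay active forever. This includes the filter of [1], run with that geofence, whenever its safety theorem applies. The formation is then reached by the modified motion constructed here. We make no claim that the nominal law of [1] converges.

*Remark 2 (One Terminal Motion Suffices).* Consider the states that can be parked $r_{\max}$-safely within time $T$. They form a controlled invariant set, because the parked motion is safe and periodic. This set contains $\mathcal V(r_{\max}-w)$. A predictive filter with horizon $T$ and this single terminal motion therefore gives up at most the lane.

### E. Range-Only Realization

**Theorem 3 (Range-Only Sensing).** Assume the setting of Theorem 2 and the model of Section III-D, and fix $\tau>0$. There is a single controller that achieves (P1)–(P3) from every state that starts either of the following motions on $[0,T]$, with all its distance constraints tightened by a further $2u_{\max}\tau$:

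- an $(r_{\max}-w)$-safe motion;
- a motion with margin $Kw/r_{\max}$.

*Proof.* Divide $[0,\tau]$ into $1+5(N-1)$ equal slots, and keep all speeds constant. In each slot, a robot turns at some rate $\omega^\circ$ for the first half and at $-\omega^\circ$ for the second. This restores its heading.

In the first slot, take $\omega^\circ=\omega_{\max}$. Each robot knows its displacements $o_1,o_2$ to two points of its first circular arc. These can be chosen linearly independent. The ranges $r^{(1)},r^{(2)}$ measured there determine $p_i(0)$ through
$$(r^{(k)})^2-r_i(0)^2=2\langle p_i(0),o_k\rangle+|o_k|^2,\qquad k=1,2.$$

In each later slot, a robot sends one real number $\xi$ to its neighbours by applying $\omega^\circ=\omega_{\max}\tanh\xi$. It first sends the four coordinates of its initial state and its radius $d_i$. In each subsequent group of five slots, it forwards what it last received from its predecessor. At time $\tau$, every robot knows all these data. They determine all the inputs applied so far, so every robot knows the team's state.

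No robot has moved by more than $u_{\max}\tau$, so this phase is safe. Headings and speeds have their initial values. Translate each trajectory of the assumed motion by that robot's displacement. This gives a motion from the state at time $\tau$ that satisfies the hypothesis of Theorem 2(i) or (ii).

All robots now select the same motion to the formation by a fixed common rule, and each executes its own component. ∎

The signalling serves only to stay within the information pattern of [1]. Ordinary messages around the ring would do equally well.

## VI. Necessity of the Lane

The following examples show that the lane cannot be made much narrower, and that it is needed even by sparse teams in wide annuli.

**Theorem 4 (Traps).**

(i) For every $0\le w'<\max(\delta,\rho)$, there are an annulus and a formation with $N=4$ and $d_N\le r_{\max}-w'$ such that $\mathcal V(r_{\max}-w')\not\subseteq\mathcal W(r_{\max})$.

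(ii) Fix $r_{\min}$ and let $u_{\min}<u_{\max}$. For every large $N$, there are a geofence with $r_{\max}>N\delta/(2\pi)$, a formation with $d_N<r_{\max}$, and a state that can keep a positive margin forever, from which no safe motion converges to the formation.

*Proof.* (i) Take $r_{\min}\ge\max(\delta,\rho)$ and $R$ slightly larger, so that $r_{\max}=R+w'$ satisfies $r_{\max}-r_{\min}<\max(\delta,\rho)$. Let $d_i=R$ for all $i$, and let $\omega_0=u_{\min}/R$.

Suppose that $r_{\max}-r_{\min}<\delta$. Two robots can then never have the same polar angle, so the cyclic order is invariant. The formation with robots 2 and 3 exchanged is viable, but cannot reach (4).

Suppose instead that $r_{\max}-r_{\min}<\rho$. Start from the formation traversed clockwise. Any motion from there to (4) extends safely to all real times, and each robot must at some time have a radial heading. Follow its path from that time for arclength $\pi\rho/2$, forward if the heading is outward and backward if it is inward. By the curvature bound, the coordinate along that radial direction increases by at least $\rho$. This violates the geofence.

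(ii) Let $R_N=\delta/(2\sin(\pi/N))$ and $r_*=R_N\cos(\pi/N)$. Take $N\ge5$ large enough that $r_*>\max(r_{\min},\bar\rho)$. Call a configuration *outer* if all its ranges are at least $r_*$.

Consider an outer configuration satisfying (2) with $R=R_N$. If two robots at ranges $r,r'$ have angular gap at most $2\pi/N$, their squared distance is at most
$$r^2+r'^2-2rr'\cos(2\pi/N).$$
On $[r_*,R_N]^2$, this expression is strictly increasing in each variable, and it equals $\delta^2$ at $(R_N,R_N)$. So the gap is exactly $2\pi/N$ and both ranges equal $R_N$. Since consecutive gaps sum to $2\pi$, the configuration is a regular polygon inscribed in the circle of radius $R_N$.

Now take $r_{\max}>R_N$ sufficiently close to $R_N$. By compactness, every outer safe configuration has all ranges greater than $r_*$ and all consecutive gaps greater than $3\pi/(2N)$. A safe motion that starts outer therefore stays outer and keeps its cyclic order.

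Choose the radii $d_i$ in $(R_N,r_{\max})$, and let $\omega_0=(u_{\min}+u_{\max})/(2R_N)$. Assumption 1 holds when $r_{\max}$ is close enough to $R_N$.

Start the team on a regular polygon of radius $d_1$, rotating at rate $\omega_0$, with robots 1 and 2 not adjacent. This motion has positive margin. Along every safe motion from this state, the angle between robots 1 and 2 exceeds $3\pi/N$. Convergence would require it to tend to $2\pi/N$. ∎

By (i), the width $w$ is within a factor $25+12u_{\max}/u_{\min}$ of the best possible. For Dubins vehicles, this factor is $37$. In (ii), the density $N\delta^2/r_{\max}^2$ tends to zero. That trap is a moving counterpart of the sparse jammed disc packings studied in [16].

## VII. Conclusion

For identical planar unicycles, the ability to stay safe and the ability to circumnavigate in formation differ by at most a lane of constant width, provided the formation lies clear of that lane. A finite look-ahead suffices, no slack is needed in any constraint, and exact range-only sensing costs an arbitrarily small clearance.

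The construction requires a safe reference and a plan shared by the whole team. It does not treat noise or disturbances, and its horizon, though polynomial, has not been optimized. One case also remains undecided. The formation in Theorem 4(ii) lies in the lane, so we do not know whether $\mathcal W(r_{\max})=\mathcal V(r_{\max})$ holds exactly when $d_N\le r_{\max}-w$. By Theorem 2(ii), any counterexample must be unable to sustain a margin of $Kw/r_{\max}$.
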